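\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-Point Zeroth-Order Optimization when the Noise Is Small\\ Only at the Solution: a Cubic Law in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known guarantees for non-smooth stochastic optimization with two function values per sample are polynomial in a moment $M_2$ of the sample Lipschitz constant over the whole search region. We ask whether it is enough to pay for the noise at the solution. Let the samples be $\mu$-strongly convex, and let their subgradients at the minimizer have $\alpha$-th moment at most $\sigma^\alpha$, where $\alpha\in(1,2]$. We show that distance $\rho$ from the minimizer can be reached with $\widetilde O\big(d^3(1+\sigma/(\mu\rho))^{\alpha/(\alpha-1)}\big)$ oracle calls, with $M_2$ appearing only under logarithms. No smoothness is assumed. We also prove a lower bound that matches up to logarithms. In particular, when all samples share a minimizer, two-point feedback gives linear convergence and its complexity is $\widetilde\Theta(d^3)$. This is $d$ times the number of evaluations that suffice when one sample can be reused.
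\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=\E_\xi f(x,\xi),
\end{equation}
where each $f(\cdot,\xi)$ is convex and possibly non-smooth. One oracle call takes two points, draws a fresh sample $\xi$, and returns the values of $f(\cdot,\xi)$ at both points. The sample is then lost. Throughout, $\alpha\in(1,2]$ and $q=\alpha/(\alpha-1)$.

For finite variance, optimal rates in this model are due to \cite{duchi,shamir}. Kornilov et al.\ \cite{kornilov} allowed infinite variance. They assume that $f(\cdot,\xi)$ is $\mu$-strongly convex and $M_2(\xi)$-Lipschitz, with $\E M_2(\xi)^\alpha\le M_2^\alpha$. Their strongly convex result yields a point within distance $\rho$ of the minimizer $x^*$ after
\begin{equation}\label{eq:old}
\widetilde O\Big(\big(\sqrt d\,M_2/(\mu\rho)\big)^{q}\Big)\quad\text{oracle calls.}
\end{equation}
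Two features of that work lead to our question. First, the moment bound is needed only on the ball of radius $3R$ around $x^*$, where $R\ge\|x^0-x^*\|$. Second, every sample is assumed convex, although the analysis uses only convexity of the mean. Convexity of the samples ties their behavior everywhere to their behavior at $x^*$. So we ask:
\begin{quote}\itshape
Can the ball be shrunk to the single point $x^*$, leaving $M_2$ only under logarithms? If so, at what price?
\end{quote}
The difference can be large. Take $f(x,\xi)=\frac\mu2\|x-a(\xi)\|^2+K\operatorname{dist}(x,C(\xi))$, where the random convex sets $C(\xi)$ all contain $\E a(\xi)$. The noise at the solution does not depend on the penalty $K$, while $M_2$ grows linearly with it. The difficulty is that a steep penalty hides the rest of the sample, and the sample cannot be inspected again.

Bounds in terms of the noise at the solution are known in other settings:
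\begin{itemize}
\item for smooth samples, with gradients \cite{moulines,gower} or function values \cite{lobanov}, at a cost polynomial in the smoothness constant;
\item for non-smooth samples, when the proximal operator of each sample is available \cite{asi};
\item for convex bandits whose noise is assumed to vanish linearly near the optimum \cite{zhan}.
\end{itemize}
Recent work on non-smooth problems allows the gradients to grow away from the solution \cite{kovalev}, but uses a first-order oracle. Recent zeroth-order results for heavy tails \cite{bakkali,liuluo} concern non-convex problems and keep a global noise bound. A single deterministic convex function can be minimized with $\widetilde O(d^2)$ evaluations \cite{lsv}; see \cite{zhang} for lower bounds in that model. We know of no earlier answer to the question above, even when the noise at the solution is zero.

\subsection{Contributions}

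Let $\sigma^\alpha$ bound the $\alpha$-th moment of the sample subgradients at $x^*$. We show that, when only logarithmic dependence on $M_2$ is allowed, reaching distance $\rho$ takes
\[
\widetilde\Theta\Big(d^3\Big(1+\frac{\sigma}{\mu\rho}\Big)^{q}\Big)\quad\text{oracle calls.}
\]
Here and below, the tilde hides logarithms and constants that depend on $\alpha$.
\begin{itemize}
\item \textbf{Upper bound.} Under the assumptions of \cite{kornilov}, we replace $M_2$ by $\sigma$ in the polynomial part of the bound, with high probability (Theorem~\ref{thm:sc}). For $\sigma=0$ the dependence on $1/\rho$ is polylogarithmic, without smoothness or sharpness.
\item \textbf{Lower bound.} The factor $d^3$ is necessary, and it multiplies the statistical term (Theorem~\ref{thm:lower}). The bound holds for all adaptive randomized algorithms with exact function values.
\item \textbf{Two points are worse than many.} If $\sigma=0$, almost every sample is minimized at $x^*$, so $\widetilde O(d^2)$ evaluations of one sample would suffice \cite{lsv}. Two-point feedback needs $\Omega(d^3)$. In the classical finite-variance setting, by contrast, extra points per sample do not reduce the total number of evaluations, up to logarithms \cite{duchi}.
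\item \textbf{Convex case.} For samples with Lipschitz constant at most $M_\infty$, the same method needs $\widetilde O\big(d^3(M_\infty R/\varepsilon+(\sigma R/\varepsilon)^q)\big)$ calls to reach error $\varepsilon$ (Theorem~\ref{thm:convex}).
\end{itemize}

\subsection{Paper organization}

Section~\ref{sec:prelim} gives the assumptions and the estimators. Section~\ref{sec:main} states the algorithms and results. Section~\ref{sec:details} explains the proofs and credits the ideas they use. Complete proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

Norms of vectors are Euclidean, $B_r(x)$ is a closed ball, and $\|F\|_{L^p}=(\E|F|^p)^{1/p}$. The letter $C$ denotes absolute constants.

\paragraph{Assumptions.} We are given $x^0$ and $R\ge\|x^0-x^*\|$, and we put $Q=B_{3R}(x^*)$. The first two assumptions are those of \cite{kornilov}.

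\begin{assumption}[Convexity of samples]\label{as:convex}
For some $\mu\ge0$, every $f(\cdot,\xi)$ is $\mu$-strongly convex on $Q$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
Every $f(\cdot,\xi)$ is $M_2(\xi)$-Lipschitz on $Q$, and $\E M_2(\xi)^\alpha\le M_2^\alpha$.
\end{assumption}

\begin{assumption}[Noise at the solution]\label{as:opt}
There is a measurable choice $g^*(\xi)\in\partial f(x^*,\xi)$ with $\E g^*(\xi)=0$ and $\E\|g^*(\xi)\|^\alpha\le\sigma^\alpha$.
\end{assumption}

Since $0\in\partial f(x^*)=\E\,\partial f(x^*,\xi)$, Assumption~\ref{as:opt} always holds with $\sigma=M_2$. We therefore take $\sigma\le M_2$. Define
\[
D(x,\xi)=f(x,\xi)-f(x^*,\xi)-\ip{g^*(\xi)}{x-x^*},\qquad \cD_\Lambda(x)=\E\min\{D(x,\xi),\Lambda\}.
\]
On $Q$ we have $D(x,\xi)\ge\frac\mu2\|x-x^*\|^2$ and $\E D(x,\xi)=f(x)-f(x^*)$.

\paragraph{Gradient and metric estimation.} For $\ell\ge1$ put
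\[
\psi(y)=\max\{-1,\min\{y,1\}\},\qquad \chi(y)=\min\{\ln(1+y^2),\ell\}.
\]
The next lemma shows that one random projection of a vector $h$ gives estimates of clipped versions of both $h$ and $hh^\top$.

\begin{lemma}\label{lem:gauss}
Let $u\sim\cN(0,I_d)$ and $\omega\sim\cN(0,1)$ be independent. For $h\in\R^d$ and $\nu>0$, set $y=\ip hu+\nu\omega$, $s^2=\|h\|^2+\nu^2$ and $m=\min\{1,s^2\}$. Then
\[
\E[\psi(y)u]=wh,\qquad \E[\chi(y)(uu^\top-I)]=\frac b{s^2}\,hh^\top,
\]
where $1-m\le w\le\min\{1,1/s\}$ and $0\le b\le\min\{2m,5s^2w^2\}$. If $\ln(1+s^2)\le\ell$, then $b\ge m/6$. Moreover, $\chi\le\ell\psi^2$, and $\E[\psi(y)^2F]\le2m\|F\|_{L^2}$ for every random variable $F$.
\end{lemma}

\section{Main Results}\label{sec:main}

Algorithm~\ref{alg:one} keeps a point $x^t$ and a positive definite matrix $P_t$, and makes one oracle call per step. It takes an accuracy $\varepsilon$ and a truncation level $\Lambda$ such that
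\begin{equation}\label{eq:admissible}
0<\varepsilon\le M_2R/2,\qquad \Lambda\ge\varepsilon\max\{1,(\sigma R/\varepsilon)^q\}.
\end{equation}
With a small absolute constant $c_0$ and a large absolute constant $C_0$, its parameters are
\begin{gather*}
\ell=C_0\ln\frac{d\Lambda M_2R}{\varepsilon^2},\quad
\gamma=\frac{c_0}{d^2\ell^3},\quad \eta=50\gamma,\quad
\lambda=\frac{d\ell\Lambda}{c_0},\quad
T=\Big\lceil\frac{d^3\ell^4\Lambda}{c_0\varepsilon}\Big\rceil,\\
L=100\,TM_2,\quad \tau=\frac\varepsilon L,\quad
\delta=\tau\min\Big\{1,\frac{\lambda}{800RL(dT)^{3/2}}\Big\},\quad \nu=T^{-1/2}.
\end{gather*}

\begin{algorithm}[ht]
\caption{\textsf{ZO-clipped-Newton}$(x^0,R,\varepsilon,\Lambda)$}\label{alg:one}
\begin{algorithmic}[1]
\STATE $P_0=R^{-2}I$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $u\sim\cN(0,I_d)$ and $v$ uniform on $B_\tau(0)$. Put $e=P_t^{-1/2}u$ and $\hat e=e/\|e\|$.
\STATE Call the oracle at $x^t+v$ and $x^t+v+\delta\hat e$. Draw $\omega\sim\cN(0,1)$ and put
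\[
y=\frac{\|e\|}{\lambda\delta}\big(f(x^t+v+\delta\hat e,\xi)-f(x^t+v,\xi)\big)+\nu\omega.
\]
\STATE $H=\gamma\chi(y)(uu^\top-I)$ and $P_{t+1}=P_t^{1/2}(I+H)P_t^{1/2}$.
\STATE Let $x^{t+1}$ be the projection of $x^t-\eta\psi(y)e$ onto $B_R(x^0)$ in the norm defined by $P_{t+1}$.
\ENDFOR
\ENSURE $\bar x=\frac1T\sum_{t<T}x^t$.
\end{algorithmic}
\end{algorithm}

Since $H\succeq-\gamma\ell I\succeq-\frac12I$, every $P_t$ is positive definite. Since $\tau+\delta<R$, every query lies in the interior of $Q$.

\subsection{Convex case}

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{as:convex}--\ref{as:opt} hold with $\mu=0$ and $M_2(\xi)\le M_\infty$ almost surely. Let $\varepsilon\le M_\infty R$. Run Algorithm~\ref{alg:one} with $M_2=M_\infty$, accuracy $\varepsilon_0=c_0\varepsilon$ and $\Lambda=\max\{4M_\infty R,\ \varepsilon_0(\sigma R/\varepsilon_0)^q\}$. Then $f(\bar x)-f(x^*)\le\varepsilon$ with probability at least $0.85$, and the number of oracle calls is
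\[
\widetilde O\Big(d^3\Big(\frac{M_\infty R}\varepsilon+\Big(\frac{\sigma R}\varepsilon\Big)^q\Big)\Big).
\]
\end{theorem}

\subsection{Strongly convex case}

For $\mu>0$ we restart the method and amplify its confidence by the majority rule of \cite{ny}.

\begin{algorithm}[ht]
\caption{\textsf{R-ZO-clipped-Newton}$(x^0,R,\rho,\beta)$}\label{alg:restart}
\begin{algorithmic}[1]
\STATE $\hat x^0=x^0$ and $S=\lceil\log_2(R/\rho)\rceil$.
\FOR{$k=0,\dots,S-1$}
\STATE $R_k=2^{-k}R$, \ $\varepsilon_k=c_0\mu R_k^2/72$, \ $\Lambda_k=\max\{2\mu R_k^2,\ \varepsilon_k(\sigma R_k/\varepsilon_k)^q\}$.
\STATE Make $\lceil5\ln(S/\beta)\rceil$ independent runs of \textsf{ZO-clipped-Newton}$(\hat x^k,R_k,\varepsilon_k,\Lambda_k)$.
\STATE Let $\hat x^{k+1}$ be an output within $R_k/3$ of more than half of the outputs (any output if there is none).
\ENDFOR
\ENSURE $\hat x^S$.
\end{algorithmic}
\end{algorithm}

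\begin{theorem}\label{thm:sc}
Let Assumptions~\ref{as:convex}--\ref{as:opt} hold with $\mu>0$. Let $0<\rho<R$, $\beta\in(0,1/2)$ and $\ell_0=\ln(2+dM_2/(\mu\rho))$. With probability at least $1-\beta$, Algorithm~\ref{alg:restart} returns a point with $\|\hat x^S-x^*\|\le\rho$. It makes at most
\[
C_\alpha\,d^3\Big(1+\frac\sigma{\mu\rho}\Big)^{q}\,\ell_0^5\,\ln\frac{\ell_0}\beta
\]
oracle calls, where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

For $\alpha=2$, this improves on \eqref{eq:old} once $M_2$ exceeds $d(\sigma+\mu\rho)$ by a polylogarithmic factor. For $\sigma=0$, the choice $\rho=\varepsilon/M_2$ gives $f(\hat x^S)-f(x^*)\le\varepsilon$ after $\widetilde O(d^3)$ calls.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $\alpha\in(1,2]$, $\mu,\rho>0$ and $\sigma\ge0$, and put
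\[
N_*=\max\Big\{1,\Big(\frac{\sigma}{80\mu\rho}\Big)^q\Big\}.
\]
Consider any randomized algorithm that makes at most $c\,d^3N_*$ two-point calls, anywhere in $\R^d$, and outputs $\hat x$. There is an instance satisfying Assumptions~\ref{as:convex}--\ref{as:opt} with $R=40\rho$ and $M_2=d^8N_*\mu\rho$ on which $\PP(\|\hat x-x^*\|\le\rho)\le1/4$.
\end{theorem}

On these instances $\ell_0=O(\ln(dN_*))$. So Theorems~\ref{thm:sc} and~\ref{thm:lower} match up to logarithms, for every $\sigma\ge0$.

\section{Details of the proof}\label{sec:details}

\paragraph{Upper bounds.} Both upper bounds follow from one statement.

\begin{lemma}\label{lem:run}
Under Assumptions~\ref{as:convex}--\ref{as:opt} and condition \eqref{eq:admissible}, with probability at least $0.85$ the iterates of Algorithm~\ref{alg:one} satisfy $\frac1T\sum_{t<T}\cD_\Lambda(x^t)\le\varepsilon/c_0$.
\end{lemma}

Clipping creates a bias, and here a constant fraction of the samples may be clipped. We charge this bias to the growth of $\ln\det P_t$. That quantity can grow only by about $d\ell$, which is why $M_2$ ends up under a logarithm. Convexity of the samples ensures that enlarging $P_t$ along a sample gradient is paid for by the progress of the same step. The logarithm in $\chi$ is essential: it keeps $b$ of order one for very large gradients.

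The log-determinant argument comes from the online Newton step \cite{hak}, and its use for losses without curvature from MetaGrad \cite{metagrad}. Gaussian estimates of a metric from function values appear in natural evolution strategies \cite{nes} and in the bandit Newton method of \cite{lg}.

\paragraph{Lower bound.} All samples have a steep wall along the graph of a hidden $n\times n$ Gaussian matrix, where $n=\lfloor d/2\rfloor$. Useful information can be read only along directions lying almost exactly in this graph, and order $n$ such directions are needed. We track the Fisher information of the posterior of the matrix. An ordinary call adds only $O(1/n)$ to it. By Hardy's inequality, each new direction in the graph uses up $\Omega(n)$. This gives $n\cdot n\cdot n$ calls.

Additivity of Fisher information is used as in the van Trees inequality \cite{gill}. Revealing a random matrix along queried directions follows \cite{bhsw}. A cubic cost also arises in covariance estimation from one non-adaptive random projection per sample \cite{aks}.

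\section{Conclusion and future directions}

With two-point feedback, the noise at the solution alone determines the statistical cost of a strongly convex problem, and the dimension factor is then $d^3$. Three questions remain open. The hard instances have $M_2$ larger than $\sigma+\mu\rho$ by a polynomial factor, and we have not determined the complexity for intermediate ratios. We have no matching lower bound for Theorem~\ref{thm:convex}. Finally, Algorithm~\ref{alg:one} uses very short finite differences, and its tolerance to errors in the function values (Remark~\ref{rem:noise}) is probably far from optimal.

\appendix

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:gauss}}

Write $u=yh/s^2+u'$. The vector $u'$ is centered, is independent of $y\sim\cN(0,s^2)$, and has covariance $I-hh^\top/s^2$. Gaussian integration by parts gives the two identities, with
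\[
w=\E\psi'(y)=\PP(|y|\le1),\qquad b=\E[y\chi'(y)]=\E\Big[\frac{2y^2}{1+y^2}\,\mathbf 1\{\ln(1+y^2)<\ell\}\Big].
\]
Chebyshev's inequality gives $w\ge1-m$, and the bound on the Gaussian density gives $w\le1/s$. By concavity of $a\mapsto\PP(|\omega|\le a)$, we have $w\ge0.68\min\{1,1/s\}$. Hence $b\le2m\le5s^2w^2$.

If $\ln(1+s^2)\le\ell$, we restrict the expectation to $|y|\le s$ and get
\[
b\ge\frac{2s^2}{1+s^2}\,\E[\omega^2\mathbf 1\{|\omega|\le1\}]\ge m/6.
\]
Finally, $\chi(y)\le\min\{y^2,\ell\}\le\ell\psi(y)^2$ and $\|\psi(y)^2\|_{L^2}\le\min\{1,\sqrt3s^2\}\le2m$. The last claim follows by Cauchy--Schwarz.\qed

\subsection{Proof of Lemma~\ref{lem:run}}

Below, $C$ does not depend on $c_0$ or $C_0$. Put $\kappa=\Lambda/\lambda=c_0/(d\ell)$ and $\Xi=d\Lambda M_2R/\varepsilon^2\ge2$. The parameters satisfy $LR/\lambda\le200\ell^3\Xi^2$ and $\gamma T\le2\ell\Xi$. So for $C_0$ large,
\begin{equation}\label{eq:ell}
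\ln\big(2+50dL^2R^2/\lambda^2\big)\le\ell,\qquad \ln\big(1+2\gamma TL^2R^2/\lambda^2\big)\le\ell.
\end{equation}

\paragraph{Step 1: an idealized run.} Call a sample \emph{good} if $M_2(\xi)\le L$. By Markov's inequality, a sample is bad with probability at most $1/(100T)$. Let $g=\nabla f(x^t+v,\xi)$ for a good sample, and $g=0$ for a bad one. The gradient exists almost surely, because a convex function is differentiable almost everywhere. The idealized run is Algorithm~\ref{alg:one} with $y$ replaced by
\[
y=\ip hu+\nu\omega,\qquad h=P_t^{-1/2}g/\lambda.
\]
For this run define $\theta=P_t^{1/2}(x^t-x^*)$ and $V_t=\|\theta\|^2$. Let $t_*$ be the first $t$ with $V_t>50$ or $\tr P_t^{-1}>50dR^2$, and let $t_*=T$ if there is no such $t<T$.

We couple the true and idealized runs up to time $t_*$, using the same $u,v,\xi$. Fix $u$ and a good $\xi$. By convexity, the difference quotient in line 4 lies between the derivatives in direction $\hat e$ at $x^t+v$ and at $x^t+v+\delta\hat e$. These derivatives are bounded by $L$. The laws of $v$ and $v+\delta\hat e$ are at total variation distance at most $1-(1-\delta/(2\tau))^d\le d\delta/(2\tau)$. So, on average over $v$, the quotient differs from $\ip g{\hat e}$ by at most $Ld\delta/\tau$.

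Two Gaussians of variance $\nu^2$ with means $a,a'$ are at total variation distance at most $|a-a'|/\nu$. Also, $\E\|e\|\le\sqrt{50d}\,R$ before time $t_*$. Hence the two values of $y$ can be made equal, except for a bad sample and an event of probability at most
\[
\frac{\sqrt{50d}\,R}{\lambda\nu}\cdot\frac{Ld\delta}\tau\le\frac1{100T}.
\]
The two runs therefore agree up to $t_*$ with probability at least $0.98$. From now on we study the idealized run.

Let $\E_u$ denote expectation over $u$ and $\omega$ only, and let $s,m,w,b$ be as in Lemma~\ref{lem:gauss}. For $t<t_*$, the first inequality in \eqref{eq:ell} gives $b\ge m/6$. Put $\bar m=\min\{1,m+\mathbf 1\{\xi\text{ bad}\}\}$. A subscript $t$ indicates the step.

\paragraph{Step 2: the metric.} Fix $t<t_*$. For $a\ge-1/2$ we have $\ln(1+a)\ge a-a^2$. By Lemma~\ref{lem:gauss},
\[
\E_u\tr H=\gamma b(1-\nu^2/s^2)\ge\gamma(m/6-2/T),\qquad \E_u\|H\|_F^2\le C\gamma^2\ell^2d^2m.
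\]
So for $c_0$ small,
\[
\E_u\ln\det P_{t+1}-\ln\det P_t\ge\gamma(m/12-2/T).
\]
On the other hand, $\E_u\tr P_{t+1}-\tr P_t=\gamma b\|g\|^2/(s\lambda)^2\le2\gamma L^2/\lambda^2$. The inequality of arithmetic and geometric means, Jensen's inequality and \eqref{eq:ell} give
\[
\E\ln\det(R^2P_{t_*})\le d\ln\big(R^2\,\E\tr P_{t_*}/d\big)\le d\ell.
\]
Comparing the two bounds, and adding the expected number of bad samples, we obtain
\begin{equation}\label{eq:clips}
\E\sum_{t<t_*}\bar m_t\le Cd\ell/\gamma.
\end{equation}

Next, $(I+H)^{-1}\preceq I-H+2H^2$ and $\E_uH\succeq0$. Since $(uu^\top-I)^2\preceq\|u\|^2uu^\top+I$, Lemma~\ref{lem:gauss} gives $\E_uH^2\preceq C\gamma^2\ell^2dm\,I$. Thus $\tr P_t^{-1}$ grows in expectation by at most $C\gamma^2\ell^2dm\cdot50dR^2$ per step. By \eqref{eq:clips}, for $c_0$ small,
\begin{equation}\label{eq:inverse}
\E\tr P_{t_*}^{-1}\le dR^2(1+C\gamma d^2\ell^3)\le2dR^2.
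\end{equation}

\paragraph{Step 3: the distance.} Fix $t<t_*$. Since $x^*\in B_R(x^0)$, the projection does not increase the distance to $x^*$ in the norm of $P_{t+1}$. With $\psi=\psi(y)$,
\[
V_{t+1}\le V_t-2\eta\psi\ip u\theta+\theta^\top H\theta+\eta^2\psi^2\|u\|^2-2\eta\psi\,\theta^\top Hu+\eta^2\psi^2u^\top Hu.
\]
Note that $Hu=\gamma\chi(y)(\|u\|^2-1)u$ and $\|\theta\|^2\le50$. By Lemma~\ref{lem:gauss}, the expectations of the last three terms are at most $C\eta^2dm$, $C\eta\gamma\ell dm$ and $C\eta^2\gamma\ell d^2m$. Each is at most $C\eta\kappa m$. Put $\zeta=w\ip h\theta$. Then $\zeta^2\le50$, because $w\|h\|\le1$, and
\begin{equation}\label{eq:drift}
\E_uV_{t+1}\le V_t-2\eta\zeta+5\gamma\zeta^2+C\eta\kappa m.
\end{equation}

We now use convexity of the sample. Write $D=D(x^t,\xi)$ and
\[
N=\big(\ip{g^*(\xi)}{x^t-x^*}-2\varepsilon\big)/\lambda.
\]
For a good sample, since $\|v\|\le\tau=\varepsilon/L$,
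\[
\lambda\ip h\theta=\ip g{x^t-x^*}\ge f(x^t+v,\xi)-f(x^*,\xi)-L\tau\ge D+\lambda N.
\]
Put $B=\ip h\theta-N$ and $w'=w$ for a good sample. Put $B=D/\lambda$ and $w'=0$ for a bad one. In both cases,
\[
\zeta=w'(B+N),\qquad B\ge D/\lambda\ge0,\qquad 0\le1-w'\le\bar m\le1.
\]
These facts give three inequalities:
\begin{align*}
\zeta^2&\le\min\{50,2(w'B)^2\}+\min\{50,2N^2\}\le10\,w'B+10|N|^\alpha,\\
w'B&\ge\min\{D,\Lambda\}/\lambda-\kappa\bar m,\\
-w'N&\le-N+\bar m|N|\le-N+\kappa\bar m+\kappa^{1-\alpha}|N|^\alpha.
\end{align*}
Since $\eta=50\gamma$ and $\kappa\le1$, they imply
\[
-2\eta\zeta+5\gamma\zeta^2\le\eta\Big(-\frac{\min\{D,\Lambda\}}\lambda-2N+3\kappa\bar m+3\kappa^{1-\alpha}|N|^\alpha\Big).
\]
Now average over $\xi$. We have $\E N=-2\varepsilon/\lambda$. Also $\|x^t-x^*\|\le2R$, and \eqref{eq:admissible} gives $\max\{\sigma R,\varepsilon\}^\alpha\le\varepsilon\Lambda^{\alpha-1}$. Therefore
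\[
\kappa^{1-\alpha}\,\E|N|^\alpha\le\kappa^{1-\alpha}\big(4\max\{\sigma R,\varepsilon\}/\lambda\big)^\alpha\le16\varepsilon/\lambda.
\]
Sum \eqref{eq:drift} over $t<t_*$, and use $V_0\le1$, $\eta T\varepsilon/\lambda\le100c_0$ and \eqref{eq:clips}. For $c_0$ small,
\begin{equation}\label{eq:final}
\E V_{t_*}+\frac\eta\lambda\,\E\sum_{t<t_*}\cD_\Lambda(x^t)\le1+\frac{52\eta T\varepsilon}\lambda+\frac{C\eta\kappa d\ell}\gamma\le1+Cc_0\le2.
\end{equation}

\paragraph{Step 4: conclusion.} By \eqref{eq:inverse}, \eqref{eq:final} and Markov's inequality, $\PP(t_*<T)\le0.08$. Since $\lambda/(\eta T)\le\varepsilon/(50c_0)$, the bound \eqref{eq:final} also shows that $\frac1T\sum_{t<t_*}\cD_\Lambda(x^t)$ exceeds $\varepsilon/c_0$ with probability at most $0.04$. Together with Step 1, the failure probability is at most $0.14$.\qed

\begin{remark}[Inexact values]\label{rem:noise}
Suppose each returned value has an adversarial error of size at most $\Delta\le\delta\lambda/(1500R\sqrt d\,T^{3/2})$. This shifts the mean of $y$ by at most $2\|e\|\Delta/(\lambda\delta)$. The failure probability in Step 1 grows by at most $0.01$, so Lemma~\ref{lem:run} still holds.
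\end{remark}

\subsection{Proofs of Theorems~\ref{thm:convex} and~\ref{thm:sc}}

\emph{Convex case.} On $B_R(x^0)$ we have $D(x,\xi)\le4M_\infty R\le\Lambda$, so $\cD_\Lambda(x)=f(x)-f(x^*)$. Lemma~\ref{lem:run} and Jensen's inequality give the guarantee. The number of calls is $T$.\qed

\medskip\noindent
\emph{Strongly convex case.} Strong convexity and Lipschitz continuity on $Q$ imply $M_2\ge\mu R$. So \eqref{eq:admissible} holds at every stage.

Suppose $\|\hat x^k-x^*\|\le R_k$. On $B_{R_k}(\hat x^k)$ we have $\frac\mu2\|x-x^*\|^2\le\Lambda_k$, and hence $\cD_{\Lambda_k}(x)\ge\frac\mu2\|x-x^*\|^2$. By Lemma~\ref{lem:run} and Jensen's inequality, each run ends within $R_k/6$ of $x^*$ with probability at least $0.85$. By Hoeffding's inequality, more than half of the runs do so, except with probability $\beta/S$. In that case line 5 finds an output, and any output it can select is within $R_k/3+R_k/6=R_{k+1}$ of $x^*$. Induction and a union bound give the guarantee.

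There are $S=O(\ell_0)$ stages. At each of them $R_k\ge\rho$, so $\Lambda_k/\varepsilon_k\le C_\alpha(1+\sigma/(\mu\rho))^q$ and $\ell\le C_\alpha\ell_0$. This gives the stated number of calls.\qed

\section{Proof of the lower bound}\label{app:lower}

Rescale so that $\mu=1$, $\rho=1/20$, $R=2$ and $x^0=0$. Then $N_*=\max\{1,(\sigma/4)^q\}$. Put $p=1/N_*$. We assume $d=2n$; for odd $d$, the last coordinate enters only through $\frac12\|x\|^2$. Terms written $o(1)$ tend to zero as $d\to\infty$, uniformly in everything else.

\subsection{The instances}

Let $G\in\R^{n\times n}$ have independent $\cN(0,1)$ entries, let $A=G/\sqrt n$, and let $\vartheta\sim\cN(0,I_n/n)$ be independent of $G$. For $x=(x',x'')\in\R^n\times\R^n$, define
\[
r(x)=x''-Ax',\qquad \theta=(I+A^\top A)^{-1}\vartheta,\qquad x^*=(\theta,A\theta).
\]
Then
\begin{equation}\label{eq:linear}
r(x^*)=0,\qquad \|x^*\|\le\|\vartheta\|,\qquad \ip{x^*}x=\ip\vartheta{x'}+\ip{A\theta}{r(x)}.
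\end{equation}
A sample $\xi=(\iota,z,w_+,w_-)$ has independent components: $\iota$ is Bernoulli$(p)$, $z\sim\cN(0,I_n)$, and $w_\pm$ are uniform on $[1,2]$. With $\phi(a)=\max\{w_+a,-w_-a\}$ and $K=d^7$, let
\[
f(x,\xi)=\frac12\|x\|^2+\frac\iota p\Big(K\phi\big(\ip z{r(x)}\big)-\ip{x^*}x\Big).
\]
Every sample is $1$-strongly convex. Since $\phi\ge0=\phi(0)$, the vector $g^*(\xi)=(1-\iota/p)x^*$ is a subgradient at $x^*$. It has mean zero, so $x^*$ minimizes $f$.

The event $\mathcal G=\{\|A\|_{\rm op}\le3,\ \|\vartheta\|\le2\}$ has probability $1-o(1)$. On $\mathcal G$ the instance is admissible:
\begin{itemize}
\item $\|x^*\|\le R$.
\item If $p=1$, then $g^*=0$. If $p<1$, then $\E\|g^*\|^\alpha\le2\cdot2^\alpha p^{1-\alpha}\le4^\alpha p^{1-\alpha}=\sigma^\alpha$.
\item On $Q$ we can take $M_2(\xi)=8+(2\sqrt{10}K\|z\|+2)/p$. Its $L^2$ norm is at most $d^8N_*/20$ for large $d$.
\end{itemize}

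Calls with $\iota=0$ return known values. We treat the variables $\iota$ as part of the algorithm's own randomness. For $c$ small, Markov's inequality shows that with probability at least $0.99$ there are at most $T'=\lfloor n^3/2400\rfloor$ calls with $\iota=1$. We stop the algorithm if it tries to make more, and we condition on its randomness. It thus suffices to study a deterministic algorithm with $T'$ calls, where a call at $(x_1,x_2)$ returns
\begin{equation}\label{eq:real}
\big(K\phi(\ip z{r(x_i)})-\ip{x^*}{x_i}\big)_{i=1,2}.
\end{equation}

\subsection{An idealized game}

We maintain a subspace $U\subseteq\R^n$, initially $\{0\}$, with orthogonal projection $\Pi_U$. The history contains $G\Pi_U$ and $\Pi_U\vartheta$. For a query $(x_1,x_2)$, set
\[
X=\Pi_{U^\perp}[x_1',x_2'],\qquad Y=[r(x_1),r(x_2)]=Y_0-GX/\sqrt n,
\]
where $Y_0$ is determined by the history.

Apply the same known invertible column operations to $X$, $Y$ and $Y_0$, and delete columns in which both $X$ and $Y_0$ vanish. We can thereby arrange that the first $j\le2$ columns of $X$ are orthonormal vectors $a_1,\dots,a_j$, that its other columns are zero, and that the corresponding other columns of $Y$ are known and linearly independent. We use these normalized matrices below. The posterior of $G\Pi_{U^\perp}$ will always have a density, so $\Gamma=Y^\top Y$ is almost surely invertible. Define
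\[
\Theta=\tr(X\Gamma^{-1}X^\top)=\sum_{i\le j}\operatorname{dist}\big(Y_i,\ \text{span of the other columns of }Y\big)^{-2}.
\]
The query is handled in two steps.
\begin{enumerate}
\item \emph{Reveal.} If $\E[\Theta\mid\text{history}]>400$, add $a_1,\dots,a_j$ to $U$, and add the vectors $Ga_i$ and numbers $\ip\vartheta{a_i}$ to the history. Then recompute $X$, $Y$ and $\Theta$. Now $X=0$ and $\Theta=0$.
\item \emph{Observe.} Draw $z,w_\pm$, and add $Y^\top z$ and $w_\pm$ to the history. Give the algorithm the answer
\begin{equation}\label{eq:ideal}
\big(K\phi(\ip z{r(x_i)})-\ip{\Pi_U\vartheta}{x_i'}\big)_{i=1,2},
\end{equation}
which is determined by the new history.
\end{enumerate}
At each observation, $\E[\Theta\mid\text{history}]\le400$. The vector $\vartheta$ enters the history only through linear measurements chosen from the history. So, given the history and $G$, the vector $\Pi_{U^\perp}\vartheta$ has law $\cN(0,\Pi_{U^\perp}/n)$.

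\begin{lemma}\label{lem:fisher}
For $n\ge12$, at the end of the idealized game $\E\dim U\le n/50$.
\end{lemma}

\begin{proof}
Let $\pi$ be the posterior density of $G\Pi_{U^\perp}$, viewed as an element of $\R^{n\times(n-\dim U)}$. We show inductively that $\sqrt\pi$ lies in the Sobolev space $H^1$, and we track
\[
J=4\int\|\nabla\sqrt\pi\|^2.
\]
Initially $J=n^2$. Write $J^+$ for its value after a step. Expectations in the next two paragraphs are conditional on the history before that step.

\emph{Observation.} Given $G$, the vector $y=Y^\top z$ has the density $\mathsf p(y\mid G)$ of $\cN(0,\Gamma)$. With $\omega=\Gamma^{-1/2}y$, direct differentiation gives
\[
\nabla_G\ln\mathsf p=-\frac1{\sqrt n}\,Y\Gamma^{-1/2}(\omega\omega^\top-I)\,\Gamma^{-1/2}X^\top.
\]
The matrix $Y\Gamma^{-1/2}$ has orthonormal columns, and $\|\Gamma^{-1/2}X^\top\|_{\rm op}^2\le\Theta$. The vector $\omega$ is standard Gaussian of dimension at most two, so $\E\|\omega\omega^\top-I\|_F^2\le6$. By Bayes' rule and the identity $\int\sqrt{\mathsf p}\,\nabla\sqrt{\mathsf p}\,dy=0$,
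\[
\E J^+=4\iint\big\|\sqrt{\mathsf p}\,\nabla\sqrt\pi+\sqrt\pi\,\nabla\sqrt{\mathsf p}\big\|^2=J+\E\|\nabla_G\ln\mathsf p\|_F^2\le J+\frac{2400}n.
\]
The likelihood is smooth and positive outside the set where $Y$ has dependent columns. This is an algebraic set of codimension at least $n-1$, so almost every line parallel to a coordinate axis misses it. Hence $\sqrt{\pi\mathsf p}$ is absolutely continuous on almost every such line. By the last display, it belongs to $H^1$ for almost every $y$.

\emph{Reveal.} Complete $a_1,\dots,a_j$ to an orthonormal basis of $U^\perp$, and put $v_i=Ga_i$. Split $J=\sum_{i\le j}J_i+J_{\rm rest}$, where $J_i=4\int\|\nabla_{v_i}\sqrt\pi\|^2$. Almost every slice of an $H^1$ function is in $H^1$, and Fubini's theorem gives $\E J^+=J_{\rm rest}$.

Hardy's inequality states that for $k\ge3$ and $\varphi\in H^1(\R^k)$,
\[
\int\frac{\varphi(v)^2}{\|v\|^2}\,dv\le\frac4{(k-2)^2}\int\|\nabla\varphi\|^2.
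\]
Fix all variables other than $v_i$. The distance from $Y_i$ to the span of the other columns then equals $\|\Pi(v_i-v_0)\|/\sqrt n$, for a fixed vector $v_0$ and a fixed orthogonal projection $\Pi$ of rank at least $n-1$. Apply Hardy's inequality in the range of $\Pi$, integrate over the remaining variables, and sum over $i$:
\[
400<\E\Theta\le\frac n{(n-3)^2}\sum_{i\le j}J_i\le\frac2n\sum_{i\le j}J_i.
\]
So a reveal satisfies $\E J^+\le J-200n$.

Since $J\ge0$, the expected number of reveals is at most $(n^2+2400T'/n)/(200n)\le n/100$. Each reveal adds at most two dimensions to $U$.
\end{proof}

\subsection{Comparison with the real oracle}

\begin{lemma}\label{lem:tv}
Fix $r_1,r_2,v\in\R^n$. The laws of $\big(\phi(\ip z{r_i})+\ip v{r_i}\big)_{i=1,2}$ and $\big(\phi(\ip z{r_i})\big)_{i=1,2}$ are at total variation distance at most $C\sqrt{\|v\|}$.
\end{lemma}

\begin{proof}
We may assume $\|v\|\le1$. We may also assume $r_1,r_2\ne0$: if $r_i=0$, that coordinate is zero in both vectors, and we can replace $r_i$ by the other vector. Put $t_i=\ip z{r_i}$. Split each law into four sub-probability measures according to the signs of $t_1,t_2$, and compare the pieces in $L^1$.

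\emph{Equal signs.} Consider $\mathcal C=\{z:t_1,t_2>0\}$, and fix $w_+$. On $\mathcal C$, the first vector is the second one evaluated at $z+v'$, where $v'=v/w_+$. The two pieces therefore differ by at most
\[
\|\cN(v',I)-\cN(0,I)\|_1+\PP\big(z\in\mathcal C\,\triangle\,(\mathcal C+v')\big)\le2\|v\|.
\]
Here we used that $\mathcal C$ is an intersection of two half-spaces, each moved by at most $\|v\|$. Two negative signs are handled in the same way, with $v'=-v/w_-$.

\emph{Opposite signs.} Fix $z$. The two coordinates now use different, independent slopes. The first vector is obtained from the second by shifting the slope of coordinate $i$ by $\ip v{r_i}/|t_i|$. The slopes are uniform on $[1,2]$, so the $L^1$ distance is at most $2\sum_i\min\{1,|\ip v{r_i}|/|t_i|\}$. Its expectation is at most $4\sqrt{\|v\|}\,\E|\omega|^{-1/2}$ with $\omega\sim\cN(0,1)$, and $\E|\omega|^{-1/2}$ is finite.
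\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:linear}, the real answer \eqref{eq:real} equals the idealized answer \eqref{eq:ideal} minus $\big(\ip{v}{r(x_i)}\big)_{i=1,2}$, where
\[
v=A\theta+Y\Gamma^{-1}X^\top\vartheta,\qquad \|v\|\le(1+\sqrt\Theta)\|\vartheta\|.
\]
Indeed, $Y^\top(Y\Gamma^{-1}X^\top\vartheta)=X^\top\vartheta$, and this identity passes to the original columns by linearity. In the idealized game $\E\Theta\le400$ and $\E\|\vartheta\|^2=1$, so $\E\|v\|\le21$ at each call.

Run both games with the same $(G,\vartheta)$. Given these and the past, couple the answers call by call, using Lemma~\ref{lem:tv} with the vector $-v/K$. The algorithm receives the same answers in both games, except with probability $CT'\sqrt{21/K}=o(1)$.

In the idealized game, Lemma~\ref{lem:fisher} gives $\dim U\le n/2$ with probability at least $0.96$. On $\mathcal G$, the event $\|\hat x-x^*\|\le1/20$ implies $\|(I+A^\top A)\hat x'-\vartheta\|\le1/2$. Given the history and $G$, the vector $(I+A^\top A)\hat x'$ is fixed, while $\Pi_{U^\perp}\vartheta\sim\cN(0,\Pi_{U^\perp}/n)$. Among balls of a given radius, the centered one has the largest Gaussian measure. So when $\dim U\le n/2$, this last event has probability at most $\PP(\chi^2_{\lceil n/2\rceil}\le n/4)=o(1)$.

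Altogether, the probability that $\mathcal G$ holds and the original algorithm succeeds is at most $0.01+0.04+o(1)$. Since $\PP(\mathcal G)=1-o(1)$, for large $d$ some instance in $\mathcal G$ has success probability at most $1/4$.
\end{proof}

\end{document}
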